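# An Exact Magnitude Criterion for Networked Control Systems with Numbered Packets, and the Cost of Omitting the Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time single-input single-output loop is closed over a network that delays each measurement packet by an arbitrary number of steps between $0$ and $N$. The open loop is strictly proper and the nominal closed loop is stable. For a receiver that uses packet numbers to discard outdated data, the best possible stability criterion based on the nominal Bode magnitude plot is determined. It is a small gain condition whose scaling is a difference of order one half. If the scaled gain is below one, the loop is stable for all delay patterns. If it exceeds one, a periodic pattern destabilizes a loop with the same magnitude plot. For stable open loops and an explicit class of plots, the scaled gain equals a weighted area under the plot. The largest infinity norm that guarantees stability is shown to be asymptotically $\pi/(2\ln N)$. It is of order $N^{-1/4}$ without packet numbers, and of order $N^{-1/2}$ in the customary delay model without packets, although all three channels have the same $\ell_2$ gain.

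## I. Introduction

When a networked control system fails a stability test, the designer needs to know whether the network or the test is to blame. Many sufficient conditions exist for time-varying delays. They use linear matrix inequalities [1], the small gain theorem [2], or integral quadratic constraints [3]–[5]. Sharper bounds for sample-and-hold links are derived in [6], [7]. The recent work [8] still identifies the lack of tight descriptions of the delay operator as a main source of conservatism.

Steinberger and Horn [9], [10] showed that the rule by which the receiver selects and holds packets must enter the analysis. In [11], they center the delay uncertainty by means of an acausal shift and obtain a test on the Bode magnitude plot of the nominal loop. Their gain is about $N/2$ with packet numbers and about $0.9N$ without, where $N$ is the delay variation. The test is shown to be tight in one example, but no converse theorem is given. Two questions thus remain: which magnitude plots guarantee stability, and how much robustness is due to packet numbering?

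For scalar, strictly proper, nominally stable loops, the contributions of this paper are:

**(a)** For numbered packets, a condition is given that is sufficient and, apart from the case of equality, necessary for the stability of all loops with a given magnitude plot. It holds for every $N$ and every nominal delay.

**(b)** The condition is evaluated exactly for a class of plots when the open loop is stable. For plots of bounded slope and any nominal delay, it is evaluated up to factors independent of $N$. An explicit sufficient test follows that contains the test of [11] for numbered packets.

**(c)** The critical value of the infinity norm is found asymptotically with packet numbers, and up to constant factors without them. The results are $\pi/(2\ln N)$ and $N^{-1/4}$. In comparison, [11] certifies a value of order $1/N$, and the delay gain $\sqrt{N+1}$ (see [4]) certifies one of order $N^{-1/2}$.

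Frequency-dependent scalings are known to be exact for slowly varying norm-bounded perturbations [12]. Here the perturbations are actual packet patterns, and one explicit scaling is optimal for all loops. Two ideas are borrowed from harmonic analysis. The first is the special role of the Sobolev space $H^{1/2}$ under monotone changes of variable [13]. The second is the comparison of quadratic variation with smoothness of order one half [14]. The discrete statements needed are proved below.

*Notation:* Sequences are indexed by $\mathbb Z$, and $\|\cdot\|$ is the $\ell_2$ norm or the induced operator norm. A function of $\omega$, or of $z=e^{\mathrm j\omega}$, also denotes the corresponding, possibly acausal, filter. Throughout,

$$\nabla_h=1-z^{-h},\qquad \nabla=\nabla_1,\qquad s(\omega)=|\sin(\omega/2)|=\tfrac12|\nabla|,\qquad p=N+1 .$$

For a weight $W(\omega)\ge0$, let $\|y\|_W=\|W^{1/2}y\|$. A *profile* is a continuous, even, $2\pi$-periodic function $m\ge0$. An *all-pass* is a stable, proper, real rational function of modulus one on the unit circle.

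## II. Problem Statement

A plant $P(z)$ with output $(y_k)$ is controlled by $u=-R(z)n$, where $(n_k)$ is the output of the receiver. Any constant part of the network delay is included in $P$. The open loop is $L=RP$.

**Assumption 1 (Network delays).** Each sample $y_j$ travels in its own packet and arrives at time $j+\tau_j$. The delays $\tau_j\in\{0,\dots,N\}$ are arbitrary, and $N\ge1$.

The receiver output has the form

$$n_k=(\Delta_\sigma y)_k=y_{\sigma(k)} .$$

The map $\sigma:\mathbb Z\to\mathbb Z$ is called the *pattern*, and $k-\sigma(k)$ is the *age*. A pattern is $K$-periodic if its age is $K$-periodic. The protocols are those of [11].

*Protocol $\mathcal P_1$ (packet numbers).* The receiver outputs the newest sample received so far. The resulting patterns form the set

$$\Sigma_1=\{\sigma \text{ nondecreasing}:\ 0\le k-\sigma(k)\le N\ \text{ for all }k\}.$$

Every $\sigma\in\Sigma_1$ occurs, since packet $j$ may arrive at time $\min\{k:\sigma(k)\ge j\}\in[j,j+N]$.

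*Protocol $\mathcal P_3$ (no packet numbers).* Whenever packets arrive, any one of them is selected. Otherwise the output is held. The set of these patterns is $\Sigma_3$.

For comparison, $\Sigma_d$ denotes the set of all patterns with ages in $\{0,\dots,N\}$. This is the customary model of a time-varying delay, which ignores packets. In each of the three classes, the largest value of $\|\Delta_\sigma\|$ is $\sqrt{N+1}$.

The nominal model of the channel is a real polynomial $E(z)$ in $z^{-1}$. Two choices are of particular interest:

- $E=z^{-\tau_A}$ with $\tau_A\in\{0,\dots,N\}$, as in [11]. In this case, let $\rho=\max\{\tau_A,N-\tau_A\}$.
- $E=0$, which is available for stable open loops.

**Assumption 2 (Nominal loop).** The function $L$ is scalar, real rational and strictly proper. The loop closed by $n=Ey$ is internally stable.

With $T=L/(1+EL)$ and $D_\sigma=\Delta_\sigma-E$, the networked loop becomes

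$$y=r-Tw,\qquad w=D_\sigma y. \tag{1}$$

Here $r$ is the nominal response to external inputs and initial states, and the signals vanish for $k<0$. Every stable, strictly proper, real rational $T$ arises in this way, from $L=T/(1-ET)$. A loop is therefore identified with its function $T$.

In this notation, the condition of [11] for $\mathcal P_1$ reads

$$\rho\,\|\nabla T\|_\infty<1. \tag{2}$$

The goals are (i) to replace (2) by the weakest valid condition on $|T|$, and (ii) to compare the true stability limits of the protocols.

## III. Stability Criterion

**Definition 1 (Robust stability).** Loop (1) is *robustly stable* for a set $\Sigma$ of patterns if there is a constant $C$ such that $\|y\|\le C\|r\|$ for all $\sigma\in\Sigma$ and all $r\in\ell_2[0,\infty)$. A pattern *destabilizes* the loop if some $r\in\ell_2[0,\infty)$ produces an exponentially growing $y$.

Condition (2) places a full summation in front of the uncertainty $D_\sigma$. The new criterion places half a summation in front of it and half a difference behind it.

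**Definition 2 (Scaled gain).** For a profile $m$, let

$$X_\sigma(m)=(ms)^{1/2}\,D_\sigma\,(m/s)^{1/2},\qquad \alpha(m)=\sup_{\sigma\in\Sigma_1}\|X_\sigma(m)\| . \tag{3}$$

The singularity at $\omega=0$ is removable. Indeed, $y_{\sigma(k)}-y_k=-\sum_{\sigma(k)<j\le k}(\nabla y)_j$, and $E(1)-E(z)$ is divisible by $\nabla$. Hence

$$D_\sigma=e_0I+B_\sigma\nabla,\qquad e_0=1-E(1), \tag{4}$$

where $B_\sigma$ is a banded matrix whose $k$th row is determined by the age at time $k$. Its bandwidth and entries are bounded independently of $\sigma$. Formula (3) is understood as

$$X_\sigma(m)=e_0m+(ms)^{1/2}B_\sigma\big(\nabla s^{-1/2}m^{1/2}\big), \tag{5}$$

in which all three filters are continuous functions of $\omega$.

Since $X_\sigma(m)=m^{1/2}X_\sigma(1)m^{1/2}$, the gain $\alpha(m)$ is finite, nondecreasing in $m$, homogeneous of degree one, and continuous under uniform convergence. Constant delays give

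$$\alpha(m)\ge m(\omega)\,\big|e^{-\mathrm j\omega d}-E(e^{\mathrm j\omega})\big|,\qquad d=0,\dots,N. \tag{6}$$

**Theorem 1 (Exact magnitude criterion for $\mathcal P_1$).** *Let Assumptions 1 and 2 hold.*

*(a) If $\alpha(|T|)<1$, then loop (1) is robustly stable for $\Sigma_1$.*

*(b) If $\alpha(|T|)>1$, then there is an all-pass $A$ such that loop (1), with $T$ replaced by $AT$, is destabilized by a periodic pattern in $\Sigma_1$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Since $|AT|=|T|$, no valid test that reads only the magnitude plot can accept a plot with $\alpha(|T|)>1$. Part (b) does not assert that the given loop is unstable, and a test that also uses its phase may still succeed. The case $\alpha(|T|)=1$ is not decided.

**Remark 2.** Inequality (13) in Appendix A gives convergent upper and lower bounds on $\alpha(m)$, each obtained from finitely many matrix norms. The number of matrices grows exponentially with their size, so explicit evaluations are desirable.

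For this purpose, define

$$H_h(\omega)=\frac{\sin^2(h\omega/2)}{h\,s(\omega)}\quad(h\ge1),\qquad H_0(\omega)=\frac1{2\rho\,s(\omega)} .$$

For $h\ge1$, the function $H_h\le1$ is a band-pass profile concentrated at frequencies of order $1/h$. The function $H_0$ is the bound that (2) imposes on $|T|$.

The quotient $H_h/s$ is the Fejér kernel, whose mean value is one. Thus, for a summable sequence $\mu_h\ge0$, the profile

$$m_1=\sum_{h\ge1}\mu_hH_h\qquad\text{has the weighted area}\qquad \mu=\frac1\pi\int_0^\pi\frac{m_1(\omega)}{\sin(\omega/2)}\,d\omega=\sum_{h\ge1}\mu_h . \tag{7}$$

**Theorem 2 (Area formulas).** *Let $m_1$ and $\mu$ be as in (7).*

*(a) For $E=0$,*

$$\sum_{h=1}^{N+1}\mu_h\le\alpha(m_1)\le\mu .$$

*Hence $\alpha(m_1)=\mu$ if $\mu_h=0$ for $h>N+1$, and in general $\alpha(m_1)\to\mu$ as $N\to\infty$.*

*(b) Let $E=z^{-\tau_A}$ and $\mu_0\ge0$. Every profile with $m\le\mu_0H_0+m_1$ on $(0,\pi]$ satisfies*

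$$\alpha(m)\le\left\|\begin{pmatrix}\mu_0&\sqrt{2\mu_0\mu}\\ \sqrt{2\mu_0\mu}&\mu+\|m_1\|_\infty\end{pmatrix}\right\|\le\min\big\{\mu_0+2\mu,\ 2\mu_0+\mu+\|m_1\|_\infty\big\}. \tag{8}$$

*(c) Let $E=z^{-\tau_A}$ and $\kappa\ge1$. Suppose that the profile $m$ has bounded slope, in the sense that $m(\omega')\le\kappa m(\omega)$ whenever $\omega,\omega'\in[\pi/p,\pi]$ and $\frac12\le\omega'/\omega\le2$. Then*

$$\frac{S}{26\kappa}\le\alpha(m)\le19\kappa S,\qquad S=\max_{0\le\omega\le\pi/p}p\,\omega\,m(\omega)+\int_{\pi/p}^{\pi}m(\omega)\frac{d\omega}{\omega}. \tag{9}$$

*Proof:* See Appendix B. ∎

**Remark 3.** By (8), the loop with $E=z^{-\tau_A}$ is robustly stable for $\Sigma_1$ if

$$|T|\le\mu_0H_0+m_1,\qquad \mu_0<1,\qquad \|m_1\|_\infty+\frac{1+\mu_0}{1-\mu_0}\,\mu<1. \tag{10}$$

The choice $m_1=0$ gives (2). Formula (9) locates the conservatism of (2). Below the frequency $\pi/p$, condition (2) has the correct form. Above it, (2) demands a roll-off of 20 dB per decade. For plots of bounded slope, however, only the area under the magnitude over logarithmic frequency matters there, up to constant factors.

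To compare the protocols, let $\gamma_1$, $\gamma_3$ and $\gamma_d$ be the *critical gains* of $\Sigma_1$, $\Sigma_3$ and $\Sigma_d$. Each is the supremum of all $\gamma$ such that every loop satisfying Assumption 2 and $\|T\|_\infty\le\gamma$ is robustly stable for the respective set.

**Theorem 3 (Effect of packet numbering).**

*(a) Let $E=0$ or $E=z^{-\tau_A}$. As $N\to\infty$, uniformly in $\tau_A$,*

$$\frac1{\gamma_1}=\frac2\pi\ln N+O(1),\qquad \gamma_3=\Theta\big(N^{-1/4}\big),\qquad \gamma_d=\Theta\big(N^{-1/2}\big).$$

*(b) There is a strictly proper open loop with finite impulse response that is robustly stable under $\mathcal P_1$ for every $N$, but is destabilized under $\mathcal P_3$ for some finite $N$.*

*Proof:* See Appendix C. ∎

**Remark 4.** For small $\gamma$, the bound $\|T\|_\infty\le\gamma$ thus guarantees a delay variation of order $e^{\pi/(2\gamma)}$ with packet numbers, and of order $\gamma^{-4}$ without them. Condition (2) guarantees order $\gamma^{-1}$. By part (b), the ratio of the admissible delay variations under the two protocols can be infinite.

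## IV. Examples

Both examples are evaluated analytically. The first is the stable band-pass loop

$$L(z)=\gamma\,\frac{(1-a^2)(z-1)}{2(z-a)^2}\,A(z),\qquad 0<a<1,\quad\gamma>0,$$

with an all-pass $A$ and $E=0$. The Fourier coefficients of $|L|/s$ are $\gamma a^{|k|}$, and those of $H_h/s$ are $\max\{1-|k|/h,0\}$. Taking second differences shows that $|L|$ has the form (7), with $\mu_h=\gamma h a^{h-1}(1-a)^2$ and $\mu=\gamma$.

For $\gamma<1$, the loop is therefore robustly stable under $\mathcal P_1$ for every $A$ and every $N$. For $\gamma>1$, it is destabilized for some $A$ and $N$.

The second example has integral action. It uses the Fourier series

$$s=\frac8\pi\sum_{h\ge1}\frac{\sin^2(h\omega/2)}{4h^2-1}.$$

Dividing by $s$ and bounding the tail gives, for every integer $q\ge1$,

$$\sum_{h=1}^q\nu_hH_h\le1\le\sum_{h=1}^q\nu_hH_h+\frac2{\pi qs},\qquad \nu_h=\frac2\pi\Big(\frac1h+\frac1{h(4h^2-1)}\Big), \tag{11}$$

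where

$$\frac2\pi\ln q\le\bar\nu_q:=\sum_{h=1}^q\nu_h\le\frac2\pi(\ln q+1.4). \tag{12}$$

Let $P=z^{-1}A$ with any all-pass satisfying $A(1)=1$. Take the predictor-type controller

$$R=\frac{Q}{1-z^{-\tau_A}QP},\qquad Q(z)=0.05+\frac{0.95\cdot10^{-4}}{1-0.9999z^{-1}},\qquad \tau_A=\lfloor N/2\rfloor .$$

Then $T=QP$ and $|T|\le0.05+10^{-4}\rho H_0$. Since $0.1<\|\nabla T\|_\infty\le0.1001$, condition (2) holds exactly for $N\le18$.

For $N=8000$, use (11) and (12) with $q=p$. This gives $\mu_0\le0.432$, $\mu\le0.331$ and $\|m_1\|_\infty\le0.05$. The last expression in (10) is below $0.89$, so the loop is robustly stable.

For $N=32000$, inequality (6) with $\omega=10^{-4}$ and $d=0$ gives $\alpha(|T|)>0.707\cdot2\sin0.8>1$.

| Test for $\mathcal P_1$ | Result |
|---|---|
| Condition (2) from [11] | certifies only $N\le18$ |
| Condition (10) | certifies $N=8000$ |
| Any test based on the magnitude plot | cannot certify $N=32000$ |

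The large improvement is due to the high-frequency plateau of this magnitude plot.

## V. Conclusion

For scalar, strictly proper, nominally stable loops with numbered packets, the half-order scaling gives the best stability criterion that can be read from a magnitude plot. Its exactness rests on a mirror symmetry of order-preserving patterns.

The critical gain decreases only logarithmically with the delay variation. Without packet numbers it decreases as $N^{-1/4}$, and in the model without packets as $N^{-1/2}$. The protocol therefore determines the order of magnitude of the robustness margin. An exact criterion for $\mathcal P_3$ and general magnitude plots is not obtained here.

## Appendix A: Proof of Theorem 1

### A. Finite Sections and Periodic Patterns

Let $V_K$ be the space of real sequences with $y_{k+K}=-y_k$, with the inner product taken over $K$ consecutive instants. Filters act on $V_K$ through their values at the frequencies

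$$\omega_i=(2i+1)\pi/K,\qquad i=0,\dots,K-1,$$

at which $s>0$. If $\sigma$ is $K$-periodic, then $D_\sigma$ maps $V_K$ into itself.

Fix a profile $m$ and $\eta>0$. Approximate the three filters in (5) uniformly by trigonometric polynomials with real coefficients. This gives matrices $\tilde X_\sigma$ with a common half-bandwidth $b$ such that $\|\tilde X_\sigma-X_\sigma(m)\|\le\eta$ for all $\sigma\in\Sigma_1$. The estimate can be made to hold on $\ell_2$ and, for $K$-periodic patterns, on every $V_K$. On each of these spaces, $\|B_\sigma\|$ is at most the sum of the suprema of its diagonals.

A block of $M$ consecutive rows of $\tilde X_\sigma$ involves $M+2b$ columns. It depends only on the ages in a finite window, so only finitely many different blocks occur. Let $\beta_M$ be the largest of their norms. Summing over all positions of the block gives

$$M\|\tilde X_\sigma a\|^2\le\beta_M^2(M+2b)\|a\|^2 .$$

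Therefore

$$\beta_M-\eta\le\alpha(m)\le\sqrt{1+2b/M}\;\beta_M+\eta. \tag{13}$$

For a $K$-periodic $\sigma\in\Sigma_1$, truncating elements of $V_K$ to many periods shows that $\|\tilde X_\sigma\|_{V_K}\le\|\tilde X_\sigma\|_{\ell_2}$. Letting $\eta\to0$ yields

$$\|X_\sigma(m)\|_{V_K}\le\alpha(m). \tag{14}$$

The next lemma is a periodic version of the familiar fact that a long delay destabilizes a loop whose gain exceeds one.

**Lemma 1.** *Let $G$ be stable, strictly proper and real rational. Let $\sigma$ be any $K$-periodic pattern with nonnegative ages. Suppose that $GD_\sigma$ has a complex eigenvalue $\lambda$ on $V_K$ with $|\lambda|>1$. Then $\sigma$ destabilizes the loop $T=z^{-2qK}G$ for all sufficiently large integers $q$.*

*Proof:* For complex $\zeta$ near zero, let $F(\zeta)$ be the map $v\mapsto e^{-\zeta k}GD_\sigma(e^{\zeta k}v)$ on the complexification of $V_K$. It is analytic in $\zeta$, because the impulse response of $G$ decays exponentially. The sequence $y_k=e^{\zeta k}v_k$ satisfies $y=-TD_\sigma y$ if and only if

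$$\big(I+e^{-2qK\zeta}F(\zeta)\big)v=0 .$$

Put $\zeta=\xi/(2qK)$. As $q\to\infty$, the determinant of this matrix converges locally uniformly in $\xi$ to $\det(I+e^{-\xi}F(0))$. The limit is not identically zero, and it vanishes where $e^\xi=-\lambda$. Such points have $\operatorname{Re}\xi>0$. For large $q$, Hurwitz's theorem therefore gives a solution $y$ with $v\ne0$ and $\operatorname{Re}\zeta>0$.

Split $y=y^-+y^+$ into its parts on $k<0$ and $k\ge0$. Then $y^-\in\ell_2$, so

$$r:=(I+TD_\sigma)y^+=-(I+TD_\sigma)y^-$$

belongs to $\ell_2$. By causality, $r$ vanishes for $k<0$. Its real or imaginary part produces an exponentially growing response. ∎

### B. Mirror Symmetry

Let $(Jy)_k=y_{-k}$.

**Lemma 2.** *There is an involution $\sigma\mapsto\sigma^*$ of $\Sigma_1$ such that*

$$(\nabla D_\sigma J)^{\top}=\nabla D_{\sigma^*}J. \tag{15}$$

*Moreover, every finite sequence of consecutive ages that occurs in $\Sigma_1$ also occurs in a $K$-periodic pattern with $\sigma^*=\sigma$. The period $K$ can be chosen even and arbitrarily large.*

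*Proof:* Draw the horizontal steps from $(k,\sigma(k))$ to $(k+1,\sigma(k))$ and join them by vertical steps. This identifies $\Sigma_1$ with the two-sided lattice paths in the $(k,j)$ plane that move right or up and stay in the strip $0\le k-j\le N+1$. The reflection $(k,j)\mapsto(-j,-k)$ preserves this set of paths. Let $\sigma^*$ correspond to the reflected path.

Let $S^\sigma_{kl}=1$ if $l+\sigma(k)\ge0$, and $S^\sigma_{kl}=0$ otherwise. Thus $S^\sigma_{kl}=1$ means that the square $[k,k+1]\times[-l-1,-l]$ lies below the path. The reflection exchanges the squares with indices $(k,l)$ and $(l,k)$. It also maps the region below a path to the region below its image. Hence $S^{\sigma^*}=(S^\sigma)^\top$.

The entries of $\Delta_\sigma J$ are $S^\sigma_{kl}-S^\sigma_{k,l-1}$. Those of $\nabla\Delta_\sigma J$ are therefore

$$S^\sigma_{kl}-S^\sigma_{k,l-1}-S^\sigma_{k-1,l}+S^\sigma_{k-1,l-1}.$$

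The entries of $\nabla EJ$ depend only on $k+l$. This proves (15).

Finally, extend a given finite piece of a path within the strip until both ends lie on the diagonal $k=j$. After a time shift, it runs from $(0,0)$ to $(K/2,K/2)$, where $K$ is even and as large as desired. Attach its mirror image and repeat the result with period $K$. The path obtained is invariant under the reflection. ∎

The filter $U_0=\nabla/(2s)$ has modulus one. Define

$$Y_\sigma(m)=U_0X_\sigma(m)J=\tfrac12(m/s)^{1/2}\,\nabla D_\sigma J\,(m/s)^{1/2}. \tag{16}$$

Testing (15) on the dense set $s^{1/2}\ell_2$ gives

$$Y_\sigma(1)^\top=Y_{\sigma^*}(1)\quad\text{on }\ell_2 . \tag{17}$$

Suppose that $\sigma=\sigma^*$ is $K$-periodic. The matrix $\nabla D_\sigma J$ is then symmetric, has finitely many nonzero entries in each row, and is invariant under $(k,l)\mapsto(k+K,l-K)$. It therefore induces a symmetric map on $V_K$. By (16), $Y_\sigma(m)$ is symmetric on $V_K$ as well.

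### C. Sufficiency

Choose a strictly positive profile $m\ge|T|$ with $\alpha:=\alpha(m)<1$, and fix $\beta\in(\alpha,1)$. Let $y\in\ell_2$ and $w=D_\sigma y$. Applying $X_\sigma(m)$ to $(s/m)^{1/2}y$ gives

$$\|w\|_{ms}^2\le\alpha^2\|y\|_{s/m}^2. \tag{18}$$

These weights vanish at $\omega=0$, so a second estimate is needed. By (6), $|e_0|m(0)\le\alpha$. Choose $\delta>0$ with $(1+\delta)e_0^2m(0)^2<\beta^2$. By continuity, there is a constant $C_1$ such that $(1+\delta)e_0^2m^2\le\beta^2+C_1s$ at all frequencies. Now (4) gives

$$\|w\|_m^2\le(1+\delta)e_0^2\|y\|_m^2+C_2\|\nabla y\|^2\le\beta^2\|y\|_{1/m}^2+C_3\|y\|_{s/m}^2, \tag{19}$$

with constants independent of $\sigma$.

Take $\varepsilon>0$ with $\alpha^2+\varepsilon C_3\le\beta^2$, and put $W=(s+\varepsilon)/m$. Adding $\varepsilon$ times (19) to (18), and using $|T|\le m$, yields

$$\|TD_\sigma y\|_W^2\le\|w\|_{m(s+\varepsilon)}^2\le\beta^2\|y\|_W^2 .$$

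The norm $\|\cdot\|_W$ is equivalent to the $\ell_2$ norm. Hence the Neumann series for $(I+TD_\sigma)^{-1}$ converges, uniformly in $\sigma$, to a bounded causal operator. Since $T$ is strictly proper, (1) has a unique solution, which is given by this operator. This proves (a).

### D. Necessity

Let $m=|T|$ and choose $\eta>0$ with $\alpha(m)>1+2\eta$. By (13), $\beta_M>1+\eta$ for some $M$. By Lemma 2, a block attaining $\beta_M$ occurs for a pattern $\sigma=\sigma^*$ of even period $K\ge M+2b$. This block is a submatrix of $\tilde X_\sigma$ on $V_K$. Hence

$$\lambda:=\|X_\sigma(m)\|_{V_K}\ge\beta_M-\eta>1 .$$

The symmetric map $Y_\sigma(m)$ has the same norm. Thus $Y_\sigma(m)a=\pm\lambda a$ for some real nonzero $a\in V_K$. Put $v=Ja$.

Neither $U_0$ nor $J$ changes the moduli of the Fourier coefficients of a real sequence. At every frequency $\omega_i$, the coefficients of $X_\sigma(m)v$ and $\lambda v$ therefore have the same modulus. Consequently, there is a real filter $U$ of modulus one on $V_K$ with

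$$UX_\sigma(m)v=\lambda v .$$

The sequence $y=(m/s)^{1/2}v$ is nonzero, because $X_\sigma(m)v\ne0$, and it satisfies $UmD_\sigma y=\lambda y$. Since $m=|T|$, one has $Um=U'T$ on $V_K$ for another real filter $U'$ of modulus one.

It remains to approximate $U'$ by an all-pass. As $K$ is even, the frequencies $\omega_i$ form $K/2$ conjugate pairs and avoid $0$ and $\pi$. Write $U'(\omega_i)=e^{\mathrm j\theta_i}$ for $\omega_i\in(0,\pi)$. Sine polynomials interpolate arbitrary data at distinct points of $(0,\pi)$. There is thus a real polynomial $f$ in $z^{-1}$ with

$$-2\operatorname{Im}f(e^{\mathrm j\omega_i})=\theta_i .$$

Let $g$ be a Taylor polynomial of $e^f$ in $z^{-1}$. For high degree, $g$ has no zeros in $|z^{-1}|\le1$. Let $d$ be a multiple of $2K$ that exceeds this degree. Then

$$A_0(z)=z^{-d}\,\frac{g(1/z)}{g(z)}$$

is an all-pass, and $A_0(e^{\mathrm j\omega_i})\to e^{\mathrm j\theta_i}$ as the degree increases.

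By continuity of eigenvalues, $A_0TD_\sigma$ eventually has spectral radius greater than one on $V_K$. Lemma 1 proves (b) with $A=z^{-2qK}A_0$. ∎

## Appendix B: Proof of Theorem 2

### A. Variation Estimates

Define the seminorm

$$\operatorname{var}(y)^2=\sup\sum_i\big(y_{t_{i+1}}-y_{t_i}\big)^2,$$

where the supremum is over all finite nondecreasing integer sequences $(t_i)$.

**Lemma 3.** *Let $\sigma\in\Sigma_1$, $h\ge1$ and $y,a\in\ell_2$. Then*

$$\|\nabla_h\Delta_\sigma y\|^2\le h\operatorname{var}(y)^2, \tag{20}$$

$$\|(\Delta_\sigma-z^{-\tau_A})y\|^2\le\min\big\{\rho\operatorname{var}(y)^2,\ \rho^2\|\nabla y\|^2\big\}, \tag{21}$$

$$\operatorname{var}\big((H_h/s)^{1/2}a\big)\le2\|a\|. \tag{22}$$

*Proof:* On each residue class of $k$ modulo $h$, the indices $\sigma(k)$ are nondecreasing. Summing over the $h$ classes gives (20).

For (21), let $I_k$ be the interval with endpoints $\sigma(k)$ and $k-\tau_A$. Its length is at most $\rho$. It contains $[j-1,j]$ if and only if exactly one of the inequalities $\sigma(k)\ge j$ and $k-\tau_A\ge j$ holds. The first inequality holds from some time in $[j,j+N]$ onward, and the second from $j+\tau_A$ onward. Each unit interval is therefore covered at most $\rho$ times.

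The Cauchy–Schwarz inequality now gives the second bound in (21). For the first, take any finite collection of nondegenerate intervals $I_k$ and assign them greedily in the order of their left endpoints. This splits them into $\rho$ families with disjoint interiors. Each family contributes at most $\operatorname{var}(y)^2$.

For (22), note that $(H_h/s)^{1/2}$ is the modulus of $h^{-1/2}(1+\dots+z^{-h+1})$. Thus $y=(H_h/s)^{1/2}a$ can be written as

$$y_t=h^{-1/2}\sum_{t-h<i\le t}f_i\qquad\text{with}\quad\|f\|=\|a\|.$$

For $t<t'$ and $g=\min\{h,t'-t\}$,

$$y_{t'}-y_t=h^{-1/2}\Big(\sum_{t'-g<i\le t'}f_i-\sum_{t-h<i\le t-h+g}f_i\Big).$$

There are at most $2h$ terms, so

$$(y_{t'}-y_t)^2\le2\sum_{t<i\le t'}f_i^2+2\sum_{t-h<i\le t'-h}f_i^2 .$$

Summing over consecutive intervals gives (22). ∎

### B. Parts (a) and (b)

By continuity of $\alpha$, it suffices to treat finite sums in (7). Let $a\in\ell_2$ and $y=(m_1/s)^{1/2}a$. Set $a_h=(\mu_hH_h/m_1)^{1/2}a$, with $0/0=0$. Then

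$$y=\sum_h\sqrt{\mu_h}\,(H_h/s)^{1/2}a_h,\qquad \sum_h\|a_h\|^2\le\|a\|^2 .$$

By (22) and the Cauchy–Schwarz inequality,

$$\operatorname{var}(y)\le2\sqrt\mu\,\|a\|. \tag{23}$$

Since $sH_h=|\nabla_h|^2/(4h)$, inequality (20) gives

$$\|\Delta_\sigma y\|_{sm_1}^2\le\frac\mu4\operatorname{var}(y)^2\le\mu^2\|a\|^2. \tag{24}$$

This is the upper bound in (a).

For the lower bound, take $\sigma(k)=p\lfloor k/p\rfloor$. On $V_p$, the map $\Delta_\sigma$ has rank one. It reads $y_0$ and multiplies it by the square wave that equals one on $0\le k<p$. In the orthonormal Fourier basis, the squared moduli of the coefficients are $1/p$ for the evaluation at zero, and $1/(p\,s(\omega_i)^2)$ for the square wave. For every profile $m$, it follows that

$$\big\|(ms)^{1/2}\Delta_\sigma(m/s)^{1/2}\big\|_{V_p}=\Lambda(m):=\frac1p\sum_{i=0}^{p-1}\frac{m(\omega_i)}{s(\omega_i)},\qquad \omega_i=\frac{(2i+1)\pi}p. \tag{25}$$

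For $h\le p$, the function $H_h/s$ is a trigonometric polynomial of degree less than $p$ with mean one. Hence $\Lambda(H_h)=1$. Together with (14), this completes (a).

For (b), let $m_0=\max\{m-m_1,0\}$. Then $m\le m_0+m_1$ and $sm_0\le\mu_0/(2\rho)$. The norm of $X_\sigma(m_0+m_1)$ equals that of the block operator with entries $m_i^{1/2}X_\sigma(1)m_l^{1/2}$, where $i,l\in\{0,1\}$. It is thus at most the norm of the $2\times2$ matrix with entries

$$c_{il}=\sup_{\sigma\in\Sigma_1}\big\|m_i^{1/2}X_\sigma(1)m_l^{1/2}\big\| .$$

These entries are bounded as follows.

- Here $e_0=0$, and $\|B_\sigma\|\le\rho$ by (21). Hence (5) gives $c_{00}\le2\rho\|sm_0\|_\infty\le\mu_0$.
- By (24) and the triangle inequality, $c_{11}\le\mu+\|m_1\|_\infty$.
- By (21) and (23), $\|D_\sigma y\|_{sm_0}^2\le\frac{\mu_0}{2}\operatorname{var}(y)^2\le2\mu_0\mu\|a\|^2$. Hence $c_{01}\le\sqrt{2\mu_0\mu}$.
- By (17), $c_{10}=c_{01}$.

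This proves the first inequality in (8).

Since $\|m_1\|_\infty\le\mu$, the matrix in (8) is entrywise dominated by the nonnegative symmetric rank-one matrix with diagonal $(\mu_0,2\mu)$. It is also dominated by the one with diagonal $(2\mu_0,\mu)$, plus $\|m_1\|_\infty I$. This proves the second inequality.

### C. Part (c)

Write $S=S_1+S_2$ for the two terms in (9), and let $\alpha=\alpha(m)$.

*1) Upper bound:* On $(0,\pi/p]$, one has $m\le S_1/(p\omega)\le S_1H_0$. On $[\pi/(2h),\pi/h]$, one has $H_h\ge1/\pi$. For each power of two $h<p$, let $\mu_h$ be $\pi$ times the maximum of $m$ on $[\pi/(2h),\pi/h]\cap[\pi/p,\pi]$. Set all other $\mu_h$ to zero. Then $m\le S_1H_0+m_1$.

Each of these sets lies in an octave inside $[\pi/p,\pi]$, and these octaves cover almost every point at most twice. On an octave, the maximum of $m$ is at most $\kappa/\ln2$ times the integral of $m/\omega$. Thus $\mu\le2\pi\kappa S_2/\ln2$, and (8) gives

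$$\alpha\le S_1+2\mu\le19\kappa S .$$

*2) Lower bound:* By (6), for integers $0\le i\le\rho$ and $\omega\ge0$ with $i\omega\le\pi$,

$$\alpha\ge2m(\omega)\sin(i\omega/2)\ge\frac{2i\omega}\pi\,m(\omega).$$

Note that $\rho\ge p/4$. For $\omega\le\pi/p$, the choice $i=\rho$ gives $S_1\le2\pi\alpha$. For $\omega\in[\pi/p,\pi]$, the choice $i=\min\{\rho,\lfloor\pi/\omega\rfloor\}$ satisfies $i\omega\ge\pi/4$ and gives $m(\omega)\le2\alpha$. By (14) and (25),

$$\Lambda(m)\le\alpha+\max_im(\omega_i)\le3\alpha .$$

Every $\omega\in[\pi/p,\pi]$ lies within $\pi/p$ of some $\omega_i\in[\pi/p,\pi]$. Their ratio lies in $[\frac12,2]$, so $m(\omega)/\omega\le\kappa\,m(\omega_i)/s(\omega_i)$. Hence $S_2\le2\pi\kappa\Lambda(m)\le6\pi\kappa\alpha$. Altogether, $S\le8\pi\kappa\alpha\le26\kappa\alpha$. ∎

## Appendix C: Proof of Theorem 3

The loop $T$ with $E=z^{-\tau_A}$ and the loop $G=T/(1-ET)$ with nominal model zero describe the same interconnection. If one of the two functions has norm at most $\gamma<1$, the other is stable with norm at most $\gamma/(1-\gamma)$. Their inputs $r$ then differ by a stable filter with stable inverse. The reciprocals of the critical gains for the two nominal models therefore differ by at most one. Either model may thus be used in each estimate below.

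### A. Protocol $\mathcal P_1$

Theorem 1, with part (b) applied to $T=\gamma z^{-1}$, gives $1/\gamma_1=\alpha(1)$. Use (11) with $q=p$.

For $E=0$, the left inequality in (11) and Theorem 2(a) give $\alpha(1)\ge\bar\nu_p$. For $E=z^{-\tau_A}$, the right inequality and (8), with $\mu_0=4\rho/(\pi p)\le4/\pi$, give

$$\alpha(1)\le\bar\nu_p+1+8/\pi .$$

The assertion on $\gamma_1$ follows from (12).

### B. Protocol $\mathcal P_3$

From here on, $E=0$.

*1) Stability:* The appropriate scaling is now a difference of order one quarter. Define

$$\|y\|_\star^2=p^{-1/2}\|y\|^2+\sum_{h\ge1}h^{-3/2}\|\nabla_hy\|^2 .$$

This is a frequency-weighted norm equivalent to the $\ell_2$ norm. In particular, $\|Tn\|_\star\le\|T\|_\infty\|n\|_\star$.

A pattern in $\Sigma_3$ divides time into runs of lengths $\ell_i$ on which $\sigma=t_i$. The indices $t_i$ are distinct, because each packet arrives only once. Some packet arrives in any $p$ consecutive instants, so $\ell_i\le p$. Hence run $i$ lies in $[t_i,t_i+2N]$.

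Let $n=\Delta_\sigma y$. The difference $n_k-n_{k-h}$ vanishes if both instants lie in the same run. Otherwise its square is at most $2n_k^2+2n_{k-h}^2$. Consequently,

$$\|\nabla_hn\|^2\le4\sum_i\min\{h,\ell_i\}\,y_{t_i}^2 .$$

Since $\sum_hh^{-3/2}\min\{h,\ell\}\le4\sqrt\ell$ and $p^{-1/2}\ell_i\le\sqrt{\ell_i}$,

$$\|n\|_\star^2\le17\sum_i\sqrt{\ell_i}\;y_{t_i}^2 .$$

Partition $\mathbb Z$ into blocks $\mathcal B$ of $p$ consecutive integers. The runs with $t_i\in\mathcal B$ have total length at most $3p$. As the $t_i$ are distinct, the Cauchy–Schwarz inequality gives

$$\|n\|_\star^2\le17\sqrt{3p}\,\sum_{\mathcal B}\Big(\sum_{k\in\mathcal B}y_k^4\Big)^{1/2}. \tag{26}$$

The fractional Sobolev inequality [15, Theorem 6.7] provides an absolute constant $C$ such that

$$\|f\|_{L^4(0,1)}^2\le C\Big(\|f\|_{L^2(0,1)}^2+\int_0^1\!\!\int_0^1\frac{|f(x)-f(x')|^2}{|x-x'|^{3/2}}\,dx\,dx'\Big)$$

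whenever the right side is finite. Apply it to the step function that takes the values $y_k$, $k\in\mathcal B$, on cells of length $1/p$. The integral of $|x-x'|^{-3/2}$ over two different cells $k$ and $l$ is at most a constant times $p^{-1/2}|k-l|^{-3/2}$. This also holds for adjacent cells. Therefore

$$\Big(\sum_{k\in\mathcal B}y_k^4\Big)^{1/2}\le C'\Big(p^{-1/2}\sum_{k\in\mathcal B}y_k^2+\sum_{k,l\in\mathcal B,\ k>l}\frac{(y_k-y_l)^2}{(k-l)^{3/2}}\Big).$$

Inserting this into (26) gives $\|\Delta_\sigma y\|_\star\le C''p^{1/4}\|y\|_\star$ with an absolute constant $C''$. The Neumann series argument of Appendix A yields $\gamma_3\ge p^{-1/4}/C''$.

*2) Instability:* Let $M$ be a power of two. The Rudin–Shapiro construction [16] gives signs $\varepsilon_0,\dots,\varepsilon_{M-1}\in\{\pm1\}$ such that

$$\Big|\sum_{i=0}^{M-1}\varepsilon_iz^i\Big|\le\sqrt{2M}\qquad\text{for }|z|=1 .$$

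Put $K=M^2$ and suppose that $2K\le N$. For $0\le i<M$ and $iM\le k<(i+1)M$, set

$$\sigma(k)=\begin{cases}i&\text{if }\varepsilon_i=1,\\ i-K&\text{if }\varepsilon_i=-1,\end{cases}$$

and extend this to a $K$-periodic pattern.

This pattern belongs to $\Sigma_3$. The selected packets are distinct, and each arrives at the start of its run with a delay in $[0,2K)$. Every other packet can arrive at the next multiple of $M$, where it is discarded.

For $y\in V_K$, the sequence $\Delta_\sigma y$ equals $\varepsilon_iy_i$ on run $i$. Let

$$G(z)=\frac2M\,z^{-2K}\sum_{i=0}^{M-1}\varepsilon_iz^{iM},\qquad\text{so that}\quad\|G\|_\infty\le\sqrt{8/M}. \tag{27}$$

Then $(G\Delta_\sigma y)_k=\frac2M\sum_{i=0}^{M-1}y_i$ for $0\le k<M$. The functional $y\mapsto\sum_{i=0}^{M-1}y_i$ is thus a left eigenvector of $G\Delta_\sigma$ with eigenvalue $2$. Lemma 1 gives $\gamma_3\le\sqrt{8/M}$. The largest admissible $M$ exceeds $\sqrt{N/8}$, so $\gamma_3=O(N^{-1/4})$.

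### C. Delays without Packets

For $\sigma\in\Sigma_d$, each sample is used at most $p$ times. Hence $\|\Delta_\sigma\|\le\sqrt p$ and $\gamma_d\ge p^{-1/2}$.

Conversely, let $K=M$ be the largest power of two with $2M\le N$. For $0\le i<M$, set $\sigma(i)=0$ if $\varepsilon_i=1$, and $\sigma(i)=-K$ otherwise. The $K$-periodic extension lies in $\Sigma_d$.

For $G=\frac2Mz^{-2K}\sum_i\varepsilon_iz^i$ and $y\in V_K$, one has $(G\Delta_\sigma y)_0=2y_0$. Lemma 1 gives $\gamma_d\le\sqrt{8/M}=O(N^{-1/2})$. This completes (a).

### D. Part (b)

Take $K=M^2$ and $G$ from (27), and let

$$L=z^{-2qK}\,\frac{(1-z^{-K})^2}{4}\,G .$$

The middle factor acts as the identity on $V_K$. By Lemma 1, for large $q$ the loop is destabilized under $\mathcal P_3$ with $N=2M^2$.

On the other hand, (11) with $K$ terms gives

$$|L|\le\sqrt{8/M}\,\sin^2(K\omega/2)\le\sqrt{8/M}\,\Big(\sum_{h=1}^K\nu_hH_h+\frac2\pi H_K\Big).$$

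The weighted area of the right side is $\sqrt{8/M}\,(\bar\nu_{K}+2/\pi)$. By (12), it is less than one for large $M$. Theorems 2(a) and 1(a) then give robust stability under $\mathcal P_1$ for every $N$. ∎
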